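# On the number of reference sets needed by scatter search with directional rounding for 0–1 mixed integer programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scatter search with directional rounding produces 0–1 solutions by rounding combinations of reference points. With $n$ binary variables and a fixed rule for ties, $k+1$ reference points produce at most $V(n,k)=\sum_{i\le k}\binom ni$ distinct solutions. We show that this capacity can be used almost without waste. For $1\le k\le\sqrt n/20$, we construct at most $e^{25k^2/\sqrt n}\,2^n/V(n,k)$ reference sets of at most $k+1$ points whose convex hulls together round to all of $\{0,1\}^n$. Hence the counting lower bound is asymptotically exact for every fixed $k$, and more generally for $k=o(n^{1/4})$. In the same range, the counting bound is also asymptotically exact for exhausting any hyperplane that misses the base point, by reference sets lying on that hyperplane (though not necessarily in the LP polyhedron). The bounds that can be derived from covering codes lose a factor $O(k\log k)$ for fixed $k$.

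*Keywords:* Scatter search; Star path; Directional rounding; Reference set; Covering codes

## 1. Introduction

We consider the 0–1 mixed integer program

$$\min\{cx:\ Ax\le d,\ x\in\{0,1\}^n\},\tag{1}$$

where the continuous variables are the slacks of the constraints. A solution is therefore identified with its binary part, indexed by $N=\{1,\dots,n\}$.

Scatter search [5,7] forms new solutions as combinations of small sets of reference points. Glover [6] adapted it to (1) by means of directional rounding, which maps a point to the 0–1 vector recording on which side of a base point $x^*$ each coordinate lies. Rounding the line through two reference points gives a star path. An extension to general integer variables appears in [8].

Todosijević, Hanafi and Glover [17] use these operations for exhaustive search. Their algorithms explore a cutting plane that separates $x^*$ from the feasible solutions, and their Theorem 4.2 states that a section of a truncated cone in this plane can be rounded by rounding finitely many segments. The number of segments is not estimated. Since scatter search may combine more than two points, we ask the question for every size of reference set: *how many sets of $k+1$ points are needed to generate everything that a region rounds to?*

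One such set generates at most $V(n,k)=\sum_{i=0}^k\binom ni$ solutions. Thus at least $2^n/V(n,k)$ sets are needed for the whole cube. Geometrically, the question is how many $k$-dimensional flats are needed to meet all orthants of $\mathbb R^n$.

For $k=1$, this is the problem of covering the hypercube by shortest paths. The counting bound is attained when $n+1$ is a power of two [4,14]. For general $n$, the Gray codes of Goddyn and Gvozdjak [9] attain it within a factor $1+O(\log n/n)$.

For $k\ge2$ we know of no direct study. The best bounds we can derive from the literature come from binary covering codes of radius $k$ (Proposition 2.4). The density of such a code is the ratio of its size to $2^n/V(n,k)$. The least density tends to 1 for $k=1$ [10], and does so along special sequences of lengths for $k=2$ (see [2]). For general fixed $k$, Krivelevich, Sudakov and Vu [11] obtain asymptotic density $O(k\log k)$, and for growing $k$ the greedy method gives $O(k\log n)$. To our knowledge, it is open for each fixed $k\ge2$ whether the least density tends to 1.

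The contributions of this paper are as follows. Throughout, ties are broken by a fixed rule.

- For $1\le k\le\sqrt n/20$, we construct reference sets that generate the whole cube and whose number exceeds the counting bound by a factor of at most $e^{25k^2/\sqrt n}$ (Theorem 4.1). The optimal number is therefore $(1+o(1))2^n/V(n,k)$ whenever $k=o(n^{1/4})$.
- For the same range of $k$, we obtain a factor $e^{26k^2/\sqrt n}$ on every hyperplane that misses the base point (Theorem 4.2). The reference points lie on the hyperplane, but may lie outside the LP polyhedron.
- Under an independence assumption on the tied coordinates, we obtain corresponding bounds for the cone sections of [17] (Theorem 4.4).

Two ingredients come from earlier work. Lemma 2.2 is a form of the realization of Lawrence oriented matroids [12,13]. The use of Reed–Solomon columns in Section 3 follows the concatenation constructions for covering codes of Davydov [3]. Our addition is a small group of coordinates that tell the $k$ crossover points apart. A Hamming ball has no such coordinates, so our results do not settle the question for covering codes.

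Section 2 describes what one reference set can generate. Section 3 gives the covering construction. Section 4 applies it to directional rounding and illustrates it. Section 5 lists the remaining questions.

## 2. Generating solutions from one reference set

In this section we bound the number of solutions obtained from one reference set. We then describe a family of reference sets whose output is easy to control.

### 2.1. Basic notations

Fix a base point $x^*\in[0,1]^n$. For $x\in\mathbb R^n$, the directional rounding $\delta(x^*,x)\in\{0,1\}^n$ has coordinate $\alpha$ equal to 1 if $x_\alpha>x^*_\alpha$, and equal to 0 if $x_\alpha<x^*_\alpha$. If $x_\alpha=x^*_\alpha$, it takes a *tie value* fixed in advance for that coordinate. The simple rounding rule used in [17] is of this kind. We put $\delta(x^*,S)=\{\delta(x^*,x):x\in S\}$.

A *reference set* $X$ is a set of at most $k+1$ points of $\mathbb R^n$, where $k\ge 1$. As in [17], $Face(X)$ is its convex hull and $Plane(X)$ is its affine hull. For a convex set $S$, let $\nu_k(S)$ be the least number of reference sets $X\subseteq S$ such that the sets $\delta(x^*,Face(X))$ cover $\delta(x^*,S)$.

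Binary vectors are added modulo 2, and $\mathbf 1_D$ is the indicator vector of $D$. A *geodesic* is a sequence of binary vectors in which each step changes one coordinate and no coordinate changes twice.

### 2.2. Capacity of a reference set

The first lemma is the classical bound on the number of cells of an arrangement [1]. We give a proof that accounts for ties.

**Lemma 2.1.** *For every reference set $X$, we have $|\delta(x^*,Plane(X))|\le V(n,k)$. Consequently, $\nu_k(S)\ge|\delta(x^*,S)|/V(n,k)$ for every convex set $S$.*

**Proof.** By the Sauer–Shelah lemma [15,16], a subset of $\{0,1\}^n$ with more than $V(n,k)$ elements shows all $2^{k+1}$ patterns on some set $I$ of $k+1$ coordinates. Suppose that $\delta(x^*,Plane(X))$ does so.

Since $Plane(X)$ has dimension at most $k$, its points satisfy an equation $\sum_{\alpha\in I}g_\alpha(x_\alpha-x^*_\alpha)=g_0$ with some $g_\alpha\ne0$. Let $I'=\{\alpha\in I:g_\alpha\neq0\}$. Choose a point of $Plane(X)$ whose rounding on $I'$ equals 1 exactly where $g_\alpha>0$, and a second point with the complementary rounding on $I'$.

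All terms of the sum are nonnegative at the first point and nonpositive at the second. Hence $g_0=0$, and all terms vanish at both points. Both points then round to the tie values on $I'$, a contradiction. □

### 2.3. Crossover sets

Choose a vector $z\in\{0,1\}^n$, sets $D_1,\dots,D_k\subseteq N$, and an integer *time* $\tau_\alpha$ for each $\alpha\in N$. Put $D_j(t)=\{\alpha\in D_j:\tau_\alpha\le t\}$. The associated *crossover set* is

$$R=\Big\{z+\sum_{j=1}^k\mathbf 1_{D_j(t_j)}\ :\ t_1\ge t_2\ge\dots\ge t_k\ \text{integers}\Big\}.\tag{2}$$

To explain the name, define the parents $w^c=z+\sum_{j\le c}\mathbf 1_{D_j}$ for $c=0,\dots,k$. Coordinate $\alpha$ of the vector in (2) equals $w^c_\alpha$, where $c=|\{j:t_j\ge\tau_\alpha\}|$. Thus the vector copies consecutive time intervals from $w^k,w^{k-1},\dots,w^0$, and $t_1,\dots,t_k$ are the crossover points.

The next lemma shows that one reference set generates an entire crossover set.

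**Lemma 2.2.** *For every crossover set $R$ there are vectors $d^0,\dots,d^k\in\mathbb R^n$ with the following property. For each $w\in R$, some convex combination of $d^0,\dots,d^k$ is positive where $w_\alpha=1$ and negative where $w_\alpha=0$. In particular, for every $\eta>0$,*

$$R\subseteq\delta\big(x^*,Face(\{x^*+\eta d^0,\dots,x^*+\eta d^k\})\big).$$

**Proof.** Let $M=4^k$ and $d^c_\alpha=(2w^c_\alpha-1)M^{-c\tau_\alpha}$. For the vector $w$ given by $t_1\ge\dots\ge t_k$, take the positive weights

$$\lambda_c=\sum_{I\subseteq\{1,\dots,k\},\ |I|=c}\ \prod_{j\in I}M^{t_j+1/2}.$$

Then

$$\sum_{c=0}^k\lambda_cd^c_\alpha=\sum_{I\subseteq\{1,\dots,k\}}(2w^{|I|}_\alpha-1)\prod_{j\in I}M^{t_j-\tau_\alpha+1/2}.\tag{3}$$

The factor with index $j$ is at least $2^k$ if $t_j\ge\tau_\alpha$, and at most $2^{-k}$ otherwise. The largest product in (3) therefore belongs to $I^*=\{j:t_j\ge\tau_\alpha\}$. Each of the other $2^k-1$ products is at most $2^{-k}$ times as large.

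Hence (3) is nonzero and has the sign of $2w_\alpha^{|I^*|}-1=2w_\alpha-1$. Dividing the weights by their sum gives the required convex combination. □

**Example 2.3.** Let $n=3$, $k=2$, $z=000$ and $\tau=(1,2,3)$. For $D_1=D_2=N$, the crossover set contains every vector except $101$, so it has the largest possible size $V(3,2)=7$. If coordinate 2 is removed from $D_2$, the vector $001$ is lost. Coordinates that do not belong to all the sets $D_j$ can thus reduce the output, and our construction will use few of them.

Let $\kappa(n,k)$ be the least number of crossover sets that cover $\{0,1\}^n$. Lemma 2.2 gives $\nu_k(\mathbb R^n)\le\kappa(n,k)$. Singletons are crossover sets, so $\kappa(n,k)\le 2^n$.

We write $u(t)$ for the binary vector whose first $t$ coordinates are 1 and whose other coordinates are 0. The following observation gives the comparison with covering codes made in the introduction.

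**Proposition 2.4.** *If $\{0,1\}^n$ can be covered by $K$ Hamming balls of radius $k$, then $\kappa(n,k)\le K$.*

**Proof.** Take $D_j=N$ and $\tau_\alpha=\alpha$. Then $R-z$ consists of the sums of at most $k$ of the vectors $u(1),\dots,u(n)$. These vectors form a basis over $GF(2)$. The linear bijection sending the $t$-th unit vector to $u(t)$ therefore maps every ball of radius $k$ onto a crossover set. □

## 3. Covering the cube with crossover sets

We divide the time axis into *bundles* of length $q$. Most coordinates belong to all the sets $D_j$. They are arranged so that, when the crossover points lie in $k$ given distinct bundles, their positions inside those bundles can correct any syndrome of a linear code.

The other coordinates form $k$ short *registers*, each of which records the bundle of one crossover point. Different choices of bundles then give different solutions. Assigning the registers to the crossover points in all $k!$ ways will cover every possible content of the registers.

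### 3.1. Covering a register

A register moves along a geodesic, so we first need an economical cover by geodesics of prescribed length. A sharper cover follows from [9], but the following elementary one is sufficient.

**Lemma 3.1.** *For every $r\ge1$, the cube $\{0,1\}^{2r}$ can be covered by at most $4^r(1+r2^{-r})/r$ geodesics, each with $r$ vertices.*

**Proof.** Since $\sum_{i=1}^r\lceil r/2^i\rceil\le2r$, we can divide the $2r$ coordinates into $r$ classes so that class $i$ has at least $\lceil r/2^i\rceil$ elements. Let $\psi:\{0,1\}^{2r}\to\{0,1\}^r$ record the parity of each class. Its kernel has $2^r$ elements.

List $\{0,1\}^r$ in reflected Gray code order, and cover the list by $\lceil2^r/r\rceil$ windows of $r$ consecutive words. Successive changes of bit $i$ are $2^i$ steps apart, so bit $i$ changes at most $\lceil r/2^i\rceil$ times in a window. Using a different coordinate of class $i$ for each change, we lift the window to a geodesic in $\{0,1\}^{2r}$.

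The translates of this geodesic by $\ker\psi$ cover the preimage of the window. In total we use $2^r\lceil2^r/r\rceil\le 4^r(1+r2^{-r})/r$ geodesics. □

### 3.2. The construction

The next theorem is the main step of the paper.

**Theorem 3.2.** *Let $q\ge2$ be a power of two, let $r\ge1$, and suppose that $s=r+k-1\le q$. Let $\Gamma$ be a family of geodesics with $r$ vertices that covers $\{0,1\}^\ell$. If $n\ge sq-1+k\ell$, then*

$$\kappa(n,k)\le k!\,2^n\Big(\frac{|\Gamma|}{q\,2^\ell}\Big)^k.$$

**Proof.** Divide $N$ into the *common* coordinates $1,\dots,sq-1$, then $k$ registers of $\ell$ coordinates each, and the remaining *idle* coordinates. In this proof, $u(t)$ is a vector on the common coordinates.

*The code.* List the field $F$ of order $q$ as $\xi_0=0,\xi_1,\dots,\xi_{q-1}$. For $0\le b<s$, put

$$v_b=(1,\xi_b,\xi_b^2,\dots,\xi_b^{k-1})\in F^k.$$

Any $k$ of these vectors form a basis of $F^k$, because their determinant is a nonzero Vandermonde determinant.

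For $t=bq+m$ with $0\le b<s$ and $0\le m<q$, put $a(t)=\xi_mv_b$. In particular $a(0)=0$. Since $u(1),\dots,u(sq-1)$ form a basis over $GF(2)$, there is a $GF(2)$-linear map $\Phi:\{0,1\}^{sq-1}\to F^k$ such that

$$\Phi(u(t))=a(t)\qquad(0\le t<sq).\tag{4}$$

As $s\ge k$, the map $\Phi$ is onto, and its kernel has $2^{sq-1}/q^k$ elements.

*The family.* We define one crossover set for each choice of:

- a vector $y\in\ker\Phi$;
- a geodesic $\gamma^h=(\gamma^h_0,\dots,\gamma^h_{r-1})\in\Gamma$ for each register $h$;
- a permutation $\sigma$ of $\{1,\dots,k\}$;
- values for the idle coordinates.

The vector $z$ equals $y$ on the common coordinates, $\gamma^h_0$ on register $h$, and the chosen values on the idle coordinates.

Each common coordinate $\alpha$ has time $\alpha$ and belongs to every $D_j$. For $1\le j\le k$ and $1\le i<r$, consider the coordinate of register $\sigma(j)$ that changes between $\gamma^{\sigma(j)}_{i-1}$ and $\gamma^{\sigma(j)}_i$. It has time $(i+k-j)q$ and belongs to $D_j$ only. This is consistent, since a geodesic changes no coordinate twice. All other coordinates have time 1 and belong to no $D_j$.

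The number of choices is

$$\frac{2^{sq-1}}{q^k}\cdot|\Gamma|^k\cdot k!\cdot2^{\,n-(sq-1)-k\ell},$$

which is the bound in the statement.

*Every vector is covered.* Let $w\in\{0,1\}^n$, and let $\bar w$ be its restriction to the common coordinates. Take the idle values from $w$. For each register $h$, choose $\gamma^h\in\Gamma$ and an index $p_h$ such that $w$ equals $\gamma^h_{p_h}$ on that register. Choose $\sigma$ so that $p_{\sigma(1)}\ge\dots\ge p_{\sigma(k)}$, and put

$$b_j=p_{\sigma(j)}+k-j.$$

Then $s>b_1>b_2>\dots>b_k\ge0$, even when some of the $p_h$ coincide. Hence $v_{b_1},\dots,v_{b_k}$ form a basis, and there are $m_1,\dots,m_k\in\{0,\dots,q-1\}$ with

$$\sum_{j=1}^k\xi_{m_j}v_{b_j}=\Phi(\bar w).\tag{5}$$

Set $t_j=b_jq+m_j$, so that $t_1>\dots>t_k$, and set $y=\bar w+\sum_ju(t_j)$. By (4) and (5), we have $y\in\ker\Phi$. We have now selected a member of the family. It remains to evaluate (2) at $t_1,\dots,t_k$.

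On the common coordinates, the result is $y+\sum_ju(t_j)=\bar w$. Register $\sigma(j)$ is affected only by $D_j(t_j)$. Its $i$-th step is taken exactly when $(i+k-j)q\le t_j$, that is, when $i\le p_{\sigma(j)}$. The register therefore ends at $\gamma^{\sigma(j)}_{p_{\sigma(j)}}$, as required. The idle coordinates do not change. The result is $w$. □

### 3.3. Choice of the parameters

We now balance the length of the bundles against the size of the registers. The statement allows slightly fewer than $n$ coordinates, which will be needed for cutting planes.

**Corollary 3.3.** *Let $1\le k\le\sqrt n/20$, and let $q$ be the power of two with $\sqrt n\le q<2\sqrt n$. For every integer $n'\ge n-kq$,*

$$\kappa(n',k)\le e^{25k^2/\sqrt n}\,\frac{2^{n'}}{V(n,k)}.$$

**Proof.** Put $\varepsilon=k/\sqrt n\le1/20$ and $r=\lfloor n/q\rfloor-4k$. Then

$$rq\ge n-5kq\ge n(1-10\varepsilon)\ge n/2,$$

and so $r>\sqrt n/4\ge5$. Moreover, $s=r+k-1\le n/q\le q$, and

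$$sq+2kr\le(r+3k)q\le n-kq\le n'.$$

Theorem 3.2 therefore applies in dimension $n'$, with $\ell=2r$ and the family of Lemma 3.1. It gives

$$\kappa(n',k)\le k!\,2^{n'}\Big(\frac{1+r2^{-r}}{rq}\Big)^k.\tag{6}$$

We use three estimates:

$$r2^{-r}\le\frac1r\le4\varepsilon,\qquad\frac n{rq}\le\frac1{1-10\varepsilon}\le1+20\varepsilon,\qquad k!\,V(n,k)\le k!\binom{n+k}k\le n^k(1+\varepsilon)^k.$$

Substituting them in (6), we obtain

$$\frac{\kappa(n',k)\,V(n,k)}{2^{n'}}\le\big[(1+4\varepsilon)(1+20\varepsilon)(1+\varepsilon)\big]^k\le e^{25k\varepsilon}.\qquad\square$$

## 4. Exhaustive search with directional rounding

We now return to reference sets and treat in turn the whole space, cutting planes, and sections of cones.

### 4.1. The whole space and cutting planes

**Theorem 4.1.** *For $1\le k\le\sqrt n/20$,*

$$\frac{2^n}{V(n,k)}\le\nu_k(\mathbb R^n)\le e^{25k^2/\sqrt n}\,\frac{2^n}{V(n,k)}.$$

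*The reference points in the upper bound can be taken arbitrarily close to $x^*$.*

**Proof.** The lower bound is Lemma 2.1. For the upper bound, apply Lemma 2.2, with any $\eta>0$, to the crossover sets of Corollary 3.3 with $n'=n$. □

The lower bound holds even if each reference set may use all of $Plane(X)$. Thus, for $k=o(n^{1/4})$, allowing negative weights in the combinations gives no asymptotic saving.

In [6,17], the reference points lie on a cutting plane. The next theorem shows that the counting bound remains asymptotically exact under this restriction, whatever the plane.

**Theorem 4.2.** *Let $H=\{x:\pi(x-x^*)=1\}$, where $\pi$ has $p\ge1$ nonzero coefficients. Then $|\delta(x^*,H)|=2^n-2^{n-p}$. For $1\le k\le\sqrt n/20$,*

$$\frac{2^n-2^{n-p}}{V(n,k)}\le\nu_k(H)\le e^{26k^2/\sqrt n}\,\frac{2^n-2^{n-p}}{V(n,k)}.$$

**Proof.** Suppose that $\pi_1,\dots,\pi_p$ are the nonzero coefficients. For $\alpha\le p$, let $\beta_\alpha=1$ if $\pi_\alpha>0$ and $\beta_\alpha=0$ otherwise. Every $x\in H$ has a positive term $\pi_\alpha(x_\alpha-x^*_\alpha)$. Hence $\delta(x^*,H)$ is contained in the union of the disjoint subcubes

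$$Q_i=\{w\in\{0,1\}^n:\ w_\alpha\ne\beta_\alpha\text{ for }\alpha<i,\ w_i=\beta_i\},\qquad i=1,\dots,p.$$

We show that $Q_i$ is generated by $\kappa(n-i,k)$ reference sets in $H$, where $\kappa(0,k)=1$. Take a crossover set on the last $n-i$ coordinates, with the vectors $d^0,\dots,d^k$ of Lemma 2.2. Extend each $d^c$ by putting $d^c_\alpha=-\pi_\alpha$ for $\alpha<i$. Multiply all these vectors by one positive number, small enough that $|\sum_{\alpha\ne i}\pi_\alpha d^c_\alpha|<1$ for every $c$. Finally, define $d^c_i$ by the equation $\pi d^c=1$.

Then $x^*+d^c\in H$ and $\pi_id^c_i>0$ for every $c$. Every convex combination of these points rounds into $Q_i$. By Lemma 2.2, the roundings include the given crossover set on the last $n-i$ coordinates. This proves the claim.

It follows that $\delta(x^*,H)=\bigcup_iQ_i$, which has $2^n-2^{n-p}$ elements. The lower bound now follows from Lemma 2.1.

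For the upper bound, let $q$ be as in Corollary 3.3. We use that corollary for $i\le kq$, and the bound $\kappa(n-i,k)\le2^{n-i}$ for $i>kq$. This gives

$$\nu_k(H)\le\sum_{i=1}^p\kappa(n-i,k)\le e^{25k^2/\sqrt n}\,\frac{2^n-2^{n-p}}{V(n,k)}+2^{n-kq}.$$

We have $2^n\le2(2^n-2^{n-p})$ and $V(n,k)\le(n+1)^k\le(q^2+1)^k$. Since $q\ge32$, we also have $2(q^2+1)^k2^{-kq}\le1/q\le1/\sqrt n$. The last term above is thus at most $n^{-1/2}(2^n-2^{n-p})/V(n,k)$. The inequality $e^{25k^2/\sqrt n}+n^{-1/2}\le e^{26k^2/\sqrt n}$ completes the proof. □

As a consequence, an exhaustive search can be arranged to produce very few duplicates.

**Corollary 4.3.** *Let $k=o(n^{1/4})$, and let $S$ be $\mathbb R^n$ or a hyperplane that misses $x^*$. There is a family of reference sets in $S$ that generates every element of $\delta(x^*,S)$, and in which all but a fraction $O(k^2/\sqrt n)$ of these elements are generated by exactly one set.*

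**Proof.** Take the family of Theorem 4.1 or 4.2. By Lemma 2.1, the sizes of the sets $\delta(x^*,Face(X))$ add up to at most $e^{26k^2/\sqrt n}|\delta(x^*,S)|$. The excess of this sum over $|\delta(x^*,S)|$ bounds the number of elements generated more than once. □

### 4.2. Sections of a truncated cone

The algorithms of [17] round a truncated cone with apex $x'$, whose edges stop no later than their first breakpoints. Let $J=\{\alpha:x'_\alpha=x^*_\alpha\}$ be the set of coordinates tied at the apex. Outside $J$, the rounding is constant on the cone. The next theorem applies to a section of the cone when the tied coordinates vary independently on it, in the sense of condition (ii).

**Theorem 4.4.** *Let $S$ be convex, let $J\subseteq N$ with $|J|=f$, and let $1\le k\le\sqrt f/20$. Assume that:*

*(i) every coordinate of $\delta(x^*,\cdot)$ outside $J$ is constant on $S$;*

*(ii) the projection of $S$ on $\mathbb R^J$ contains the projection of $x^*$ in its interior.*

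*Then*

$$\frac{2^f}{V(f,k)}\le\nu_k(S)\le e^{25k^2/\sqrt f}\,\frac{2^f}{V(f,k)}.$$

**Proof.** By (ii), all $2^f$ patterns occur on $J$. The lower bound follows by projecting the reference sets on $\mathbb R^J$ and applying Lemma 2.1.

For the upper bound, apply Theorem 4.1 in $\mathbb R^J$. By (ii), the reference points can be taken in the projection of $S$. Choose a preimage in $S$ for each of them. Convex combinations of the preimages lie in $S$ and project to the corresponding combinations in $\mathbb R^J$. They therefore generate every pattern on $J$, and by (i) they generate all of $\delta(x^*,S)$. □

### 4.3. Illustration of the construction

The first example follows the proof of Theorem 3.2 on a small instance. The second shows the size of the loss for larger parameters.

**Example 4.5.** Let $k=2$, $q=4$, $r=2$ and $\ell=1$, and let $\Gamma$ consist of the single geodesic $(0,1)$. There are 11 common coordinates, and the two registers are coordinates 12 and 13. List the field as $0,1,\omega,\omega^2$. Then $v_0=(1,0)$, $v_1=(1,1)$ and $v_2=(1,\omega)$.

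Consider the vector $w$ with $\bar w=u(5)$ and $(w_{12},w_{13})=(0,1)$. We obtain $\sigma(1)=2$, $\sigma(2)=1$ and $(b_1,b_2)=(2,0)$. Since $\Phi(\bar w)=a(5)=(1,1)$, equation (5) is solved by

$$\omega^2v_2+\omega v_0=(1,1).$$

Hence $(t_1,t_2)=(11,2)$ and $y=u(5)+u(11)+u(2)$. Coordinate 13 belongs to $D_1$ and has time $8\le t_1$, so it changes to 1. Coordinate 12 belongs to $D_2$ and has time $4>t_2$, so it stays at 0. The resulting vector is $w$.

**Example 4.6.** Take $k=2$, $q=1024$ and $r=1000$, with the registers of Lemma 3.1. Theorem 3.2 applies with $n=1\,029\,023$. The resulting family of triangles generates the whole cube, and its size exceeds the lower bound $2^n/V(n,2)$ by less than 1%.

## 5. Conclusions

For $k=o(n^{1/4})$ and fixed tie values, we have determined asymptotically how many reference sets of $k+1$ points directional rounding needs in order to exhaust the whole space or a cutting plane. The answer is the number of solutions to be generated divided by $V(n,k)$. No rule for choosing the reference sets can do better, and the explicit family of Section 3 attains this value up to a factor $1+o(1)$. These results concern complete generation. They do not bound the work of a method that discards regions by using the objective function.

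Three questions remain.

- **The range of $k$.** Some restriction is necessary: for $k=n-1$, the whole space needs at least two reference sets, while $2^n/V(n,k)$ tends to 1. We do not know whether $n^{1/4}$ is the true limit.
- **The error term.** For fixed $k\ge2$ our relative error is $O(n^{-1/2})$, whereas $O(\log n/n)$ is known for $k=1$ [9].
- **Other regions.** We make no claim for convex regions outside Theorems 4.1, 4.2 and 4.4. In particular, the problem is left open when the reference points must lie in the intersection of the cutting plane with a given LP polyhedron.
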